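# On the Error of Determinantal Nyström Approximation

Claude

*Autonomous unpublished manuscript*

## A Proof by Averaging Projections

**Outline**

1. Introduction: Approximating a Kernel from Its Columns
2. Nyström Error and Orthogonal Projections
3. Sharpness and Extensions

## 1 Introduction: Approximating a Kernel from Its Columns

### How Much Is Lost by Keeping $k$ Columns?

Let $G$ be a real $n\times n$ symmetric positive semi-definite (SPSD) matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Its best rank-$k$ approximation calls for eigenvectors, which are expensive to compute. The Nyström method needs only the columns indexed by a $k$-element set $I\subseteq\{1,\dots,n\}$, and returns

$$
\tilde G=G_{:,I}\,G_I^{-1}\,G_{I,:},
$$

where $G_I$ is the principal submatrix on $I$. Wolfe and Belabbas [1, 2] draw $I$ with probability

$$
p(I)=\frac{\det G_I}{Z},\qquad Z=\sum_{|I|=k}\det G_I .
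$$

This distribution is defined whenever $k\le\operatorname{rank}G$. Their main theorem bounds the error in the Frobenius norm:

$$
\mathbb E\|G-\tilde G\|\le(k+1)(\lambda_{k+1}+\dots+\lambda_n).
$$

### The Idea of the Proof
*Reading one diagonal in two ways*

The established proof converts sums of minors into symmetric polynomials of the eigenvalues, and then compares two such polynomials. This note removes both steps.

- The expected error is at most the trace of a matrix whose $l$-th diagonal entry is at most $\lambda_l$.
- The same matrix is a nonnegative combination of orthogonal projections of rank $k+1$. Hence no diagonal entry carries more than a fraction $1/(k+1)$ of its trace.
- The entries after the first $k$ therefore carry at least a fraction $1/(k+1)$ of the trace, and this is the theorem.

The only fact needed about Gram determinants is that volume equals base times height. The constant $Z$ is never evaluated.

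## 2 Nyström Error and Orthogonal Projections

### The Approximation as a Projection
*Notation and one elementary lemma*

Write $G=U\Lambda U^T$ with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $x_1,\dots,x_n$ be the columns of $X=\Lambda^{1/2}U^T$, so that

$$
X^TX=G,\qquad \sum_{j=1}^n x_jx_j^T=\Lambda .
$$

For any index set $I$, let $P_I$ be the orthogonal projection onto $\operatorname{span}\{x_i:i\in I\}$, and put $Q_I=\mathrm{Id}-P_I$.

If $\det G_I>0$, then $P_I=X_{:,I}G_I^{-1}X_{:,I}^T$, so $G-\tilde G=X^TQ_IX$. This matrix is SPSD, so its Frobenius norm is at most its trace:

$$
\|G-\tilde G\|\le\operatorname{tr}(G-\tilde G)=\operatorname{tr}(\Lambda Q_I). \tag{1}
$$

**Lemma (Base Times Height).** *For every $I$ and every $j\notin I$,*

$$
\det G_{I\cup\{j\}}=\det(G_I)\;x_j^TQ_Ix_j .
$$

*Proof.* Replace $x_j$ by $Q_Ix_j$. This subtracts a combination of the vectors indexed by $I$, so it changes the Gram matrix by row and column operations that preserve its determinant. The new Gram matrix is block diagonal, with blocks $G_I$ and $x_j^TQ_Ix_j$. ∎

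### The Error Bound

**Theorem (Determinantal Selection).** *Let $G$ be SPSD, let $1\le k\le\operatorname{rank}G$, and draw $I$ from $p$. Then*

$$
\mathbb E\|G-\tilde G\|\le\mathbb E\operatorname{tr}(G-\tilde G)\le(k+1)\sum_{l>k}\lambda_l .
$$

*Proof.* By (1), it suffices to bound the trace of $M=\mathbb E[\Lambda Q_I]$.

For every set $J$ of $k+1$ indices,

$$
\sum_{j\in J}\det(G_{J\setminus\{j\}})\;x_jx_j^T\,Q_{J\setminus\{j\}}=\det(G_J)\,P_J . \tag{2}
$$

Indeed, both sides annihilate any vector orthogonal to all the $x_i$ with $i\in J$. Applied to one of these $x_i$, the left side retains only the term $j=i$, which equals $\det(G_J)\,x_i$ by the lemma.

Sum (2) over $J$ and divide by $Z$. The left side becomes $\sum_I p(I)\sum_{j\notin I}x_jx_j^TQ_I$. This equals $M$, since $x_j^TQ_I=0$ for $j\in I$. Thus

$$
M=\sum_{|J|=k+1}c_JP_J,\qquad c_J=\frac{\det G_J}{Z}\ge0 . \tag{3}
$$

Put $c=\sum_Jc_J$. Whenever $c_J>0$, the projection $P_J$ has rank $k+1$, so $\operatorname{tr}M=(k+1)c$.

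The diagonal entries of an orthogonal projection are at most $1$. Hence $M_{ll}\le c$ by (3), and $M_{ll}\le\lambda_l$ by the definition of $M$. Use the first bound for $l\le k$ and the second for $l>k$:

$$
(k+1)c=\operatorname{tr}M\le kc+\sum_{l>k}\lambda_l . \tag{4}
$$

So $c\le\sum_{l>k}\lambda_l$, and the theorem follows. ∎

Neither the lemma nor (2) assumes linear independence, so singular kernels need no separate treatment. When $\operatorname{rank}G=k$, the theorem gives $\tilde G=G$ with probability one.

### Remarks and Discussion
*Relation to earlier proofs*

**The established argument.** The trace bound is the volume sampling theorem of Deshpande, Rademacher, Vempala and Wang [3], applied to the columns of $X$. Their proof, that of [1], and the later ones in [4] and [5] follow one route, the simplest I know of in the literature. With $e_m$ denoting the $m$-th elementary symmetric polynomial, it has three steps.

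1. Use base times height, and group the pairs $(I,j)$ by their union, to write the expected trace error as a ratio of sums of principal minors.
2. Prove $\sum_{|I|=m}\det G_I=e_m(\lambda)$, by Cauchy–Binet or by expanding the characteristic polynomial in principal minors.
3. Prove $e_{k+1}(\lambda)\le e_k(\lambda)\sum_{l>k}\lambda_l$, by comparing monomials or by majorization.

**What is simpler here.** The proof above borrows step 1, but performs it before taking the trace. The added cost is the two-sentence check of (2). In return, steps 2 and 3 are both replaced by the fact that a projection has diagonal entries at most $1$. No determinant is expanded, no theorem on sums of minors is invoked, and no product of eigenvalues appears.

**Related ideas.**

- I claim no novelty for (2) and (3) as identities. With $B_m=\sum_{|I|=m}\det(G_I)P_I$, equation (3) reads $B_{k+1}=\Lambda(Z\,\mathrm{Id}-B_k)$, which is one step of the classical Faddeev–LeVerrier recursion. I also recall a projector recursion of this kind in work of Entezari and Banerjee on volume-sampled block Kaczmarz methods. That attribution is from memory.
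- Spectral formulas for closely related expectations appear in [6] and [7], where they are expressed through symmetric polynomials. Leave-one-out matrix identities are central to the analysis of volume-sampled regression in [8].
- For samples of random size, the expected projection is computed in [9] by determinantal summation. Splitting a trace into leading and trailing terms, as in (4), is a familiar device in that setting.

The contribution is the direct passage from (2) to the sharp bound through (4), which I have not seen elsewhere. The proof relies on none of the results just cited.

## 3 Sharpness and Extensions

This section is not needed for the theorem. It checks the constant, and shows that two known extensions follow from the same argument.

### The Constant $k+1$
*A diagonal example*

Take $n=k+1$ and $G=\operatorname{diag}(t,\dots,t,1)$ with $t\ge1$. Omitting the last index has weight $t^k$ and error $1$. Omitting any other index has weight $t^{k-1}$ and error $t$. Therefore

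$$
\mathbb E\|G-\tilde G\|=\frac{(k+1)t}{t+k}\longrightarrow k+1\qquad(t\to\infty),
$$

while $\sum_{l>k}\lambda_l=1$. The constant cannot be lowered.

### Oversampling
*Splitting the diagonal elsewhere*

**Corollary (Guruswami–Sinop [4]).** *In the setting of the theorem, for every integer $0\le r\le k$,*

$$
\mathbb E\operatorname{tr}(G-\tilde G)\le\frac{k+1}{k+1-r}\sum_{l>r}\lambda_l .
$$

*Proof.* Split the diagonal in (4) after $r$ entries, to get $(k+1)c\le rc+\sum_{l>r}\lambda_l$. ∎

The proof in [4] goes through the Schur concavity of $e_{k+1}/e_k$.

### Kernels on a Continuum
*Integrals in place of sums*

Let $(\Omega,\mu)$ be a finite measure space. Let $x$ be a measurable map from $\Omega$ to a separable real Hilbert space, with $\int\|x\|^2d\mu<\infty$. The operator $\Lambda v=\int\langle x,v\rangle x\,d\mu$ is positive and of trace class. Denote its nonzero eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $u_1,u_2,\dots$.

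For a tuple $y$ of points of $\Omega$, let $w(y)$ be the Gram determinant of the vectors $x(y_i)$, and define $P_y$ and $Q_y$ as before.

**Proposition (Kressner–Ni–Uschmajew [5]).** *Suppose $Z=\int_{\Omega^k}w\,d\mu^k>0$, and draw $y\in\Omega^k$ with density $w/Z$. Then*

$$
\mathbb E\int_\Omega\|Q_yx(s)\|^2\,d\mu(s)\le(k+1)\sum_{l>k}\lambda_l .
$$

*Proof.* The projections are measurable in $y$ by Gram–Schmidt. The lemma gives $w(y)\le\prod_i\|x(y_i)\|^2$, so $Z$ is finite and the integrals below converge absolutely.

The left side equals $\sum_lm_l$, where $m_l=\mathbb E\langle u_l,\Lambda Q_yu_l\rangle\le\lambda_l$. Write $\Lambda$ as an integral over one more point, and average over which of the $k+1$ points plays that role. The proof of (2) applies to any $k+1$ vectors, so

$$
m_l=\frac1{(k+1)Z}\int_{\Omega^{k+1}}w(z)\,\langle u_l,P_zu_l\rangle\,d\mu^{k+1}(z).
$$

Put $c=\frac1{(k+1)Z}\int_{\Omega^{k+1}} w\,d\mu^{k+1}$. Then $m_l\le c$. Almost every $x(s)$ is orthogonal to $\ker\Lambda$, and so lies in the closed span of the $u_l$. Tonelli's theorem therefore gives $\sum_lm_l=(k+1)c$. Conclude as in (4). ∎

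In [5], the analogue of step 2 requires a truncated Schmidt decomposition, a permutation expansion and a passage to the limit. None of these is needed here.

## Summary

- Under determinantal sampling, $\mathbb E[\Lambda Q_I]$ is a nonnegative combination of orthogonal projections of rank $k+1$.
- Bounding its diagonal in two ways proves the theorem of Wolfe and Belabbas with its sharp constant, in the stronger trace norm, and for singular kernels as well.
- The same argument covers oversampling and kernels on a continuum.
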